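# A Short Proof of the Characterization of Not-Obviously-Manipulable Ordered Weighted Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a facility location game, $n$ agents report points of $[0,1]$, a mechanism chooses one point, and each agent pays her distance to it. An ordered weighted average (OWA) sorts the reports and averages them with fixed weights $w_1,\dots,w_n$. Yoshida, Kimura, Todo and Yokoo proved that, in this model, an OWA is not obviously manipulable exactly when it is an order statistic or $w_1=w_n=0$. This paper gives a self-contained proof in which each direction takes a few lines. The proof does not pass through strategy-proofness, and it never has to determine which profile is worst for an agent. Short proofs of their characterizations of strategy-proofness, individual fair share and proportional fairness are included as well.

## 1 Introduction

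When several agents make one joint decision, the rule they use has to rely on what they say about their preferences. Mechanism design studies when these statements can be trusted. Facility location is a basic instance: each agent names a point of the interval $[0,1]$ and wants a public facility to be as near as possible to her true location.

One natural way to choose the site is to average the reports. Yager's *ordered weighted averages* (OWAs) [6] give weight $w_j$ to the $j$-th smallest report. The mean, the median and the trimmed means are all of this form.

Yoshida, Kimura, Todo and Yokoo [7] determined which OWAs satisfy each of four properties. Two concern incentives: strategy-proofness (SP) and non-obvious manipulability (NOM). Two concern fairness: individual fair share (IFS) and proportional fairness (PF). Table 1 collects their results.

| | PF: all $w_j=1/n$ (Theorem 6) | IFS: $w_1,w_n\ge 1/n$ (Theorem 5) | Unanimity: every OWA |
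|---|:-:|:-:|:-:|
| SP: some $w_j=1$ (Proposition 1) | no | no | yes |
| NOM: $w_1,w_n\in\{0,1\}$ (Theorem 2) | no | no | yes |
| Best-case half of NOM: every OWA | yes | yes | yes |

*Table 1. The characterizations of [7]. Each entry says whether some OWA has both properties, for $n\ge2$.*

The contribution of this paper is a simpler proof of the NOM characterization, which I take as the main theorem of [7]. It differs from the original proof in both directions.

* **Sufficiency.** The original treats two families separately. Order statistics are represented as generalized median voter schemes and handled through Moulin's theorem [4]. For $w_1=w_n=0$, the set of attainable outcomes is computed. Here the two conditions are merged into $w_1,w_n\in\{0,1\}$, and one observation covers both: if a truthful agent can end up with the facility on her right, then the others can force it to $1$ whatever she reports.
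* **Necessity.** The original uses monotonicity to reduce to two profiles of the other agents. It then evaluates four utilities and proves two inequalities to identify the worst cases, which it finally compares. Here the agent is placed at the midpoint of the interval to which the report $0$ confines the facility. Her cost after that report is then bounded without calculation, and a single evaluation shows that the truth can send the facility outside the interval.

The argument has two by-products. The characterization holds on every domain of single-peaked preferences that contains the distance-based ones (Corollary 3). For distance costs, the midpoint construction also gives the largest possible improvement in worst-case cost (Proposition 4). The other three characterizations are reproved too, so all of Table 1 is established here. No proof relies on an outside result.

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4, 5 and 6 treat SP, NOM and fairness, and can be read independently of one another. Section 7 concludes.

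## 2 Literature Review

OWAs were introduced by Yager [6] as aggregation operators. The study of strategy-proof location on a line goes back to Moulin [4], whose median schemes include the order statistics.

NOM is due to Troyan and Morrill [5]. For voting over finitely many alternatives, Aziz and Lam [2] showed that a rule with $n\ge3$ voters is NOM if any $n-1$ voters with a common favorite obtain it. Arribillaga and Bonifacio [1] characterized the onto, tops-only NOM rules in terms of vetoes. Their theorem assumes finitely many alternatives and unrestricted strict preferences, so it does not cover the present model.

The fairness axioms used here were formulated for facility location by Aziz, Lam, Lee and Walsh [3].

The closest work is [7], which contains the only earlier proof of the NOM characterization that I know. All four characterizations belong to its authors. So do the misreport $0$ and the test profiles that put the other agents at the endpoints. The idea that the other agents can overrule a manipulator appears in both [2] and [7]. What changes in the main proof is the merged sufficiency argument and the choice of the true location $(1-w_1)/2$, which is the excluded endpoint of the range $0<x_i<(1-w_1)/2$ used in [7].

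## 3 Model

There are $n\ge1$ agents. Each has a *peak* $t\in[0,1]$ and incurs the *cost* $|y-t|$ when the facility is at $y$. The utility in [7] is one minus this cost, so the definitions below are equivalent to those given there.

**Definition 1 (OWA).** Let $w_1,\dots,w_n\ge0$ sum to $1$. The OWA with these weights maps a profile $x\in[0,1]^n$ of reports, sorted as $x_{(1)}\le\dots\le x_{(n)}$, to
$$f(x)=\sum_{j=1}^n w_jx_{(j)}.$$
It is an *order statistic* if some $w_j=1$.

An OWA ignores the names of the agents. We may therefore write $f(s,z)$ for the outcome when one agent reports $s$ and the others report $z\in[0,1]^{n-1}$. Let $\mathbf 0$ and $\mathbf 1$ denote the profiles in which all the others report $0$ and $1$, respectively.

The smallest report is at most $s$ and the remaining ones are at most $1$, with equality throughout when $z=\mathbf 1$. Hence
$$f(s,z)\ \le\ f(s,\mathbf 1)\ =\ 1-w_1+w_1s. \tag{1}$$

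**Reflection.** Replacing every point $p$ by $1-p$ preserves distances and turns $f$ into the OWA with weights $w_n,\dots,w_1$. It thus preserves each property defined below, while exchanging left with right and $w_1$ with $w_n$.

### 3.1 Incentive Properties

**Definition 2 (SP).** An OWA $f$ is *strategy-proof* if $|f(t,z)-t|\le|f(s,z)-t|$ for all $t$, $s$ and $z$.

**Definition 3 (NOM).** An OWA $f$ is *not obviously manipulable* if, for every peak $t$ and report $s$,
$$\min_z|f(t,z)-t|\ \le\ \min_z|f(s,z)-t|, \tag{NOM-B}$$
$$\max_z|f(t,z)-t|\ \le\ \max_z|f(s,z)-t|. \tag{NOM-W}$$

Thus no lie improves the best case or the worst case. The extrema exist because $f$ is continuous.

### 3.2 Fairness Properties

**Definition 4 (IFS).** An OWA $f$ satisfies *individual fair share* if $|f(x)-x_i|\le1-1/n$ for every profile $x$ and agent $i$.

**Definition 5 (PF).** An OWA $f$ satisfies *proportional fairness* if, for every profile $x$, every set $S$ of agents and every $i\in S$,
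$$|f(x)-x_i|\le1-\frac{|S|}{n}+r_S,\qquad\text{where } r_S=\max_{j\in S}x_j-\min_{j\in S}x_j.$$

*Unanimity* means $f(t,\dots,t)=t$ for all $t$. Every OWA has this property, since its weights sum to $1$.

## 4 Warm-Up: Strategy-Proof OWAs

**Proposition 1** ([7]). *An OWA is SP if and only if it is an order statistic.*

*Proof.* The if direction is the classical argument for the median. Let $w_j=1$, and let $y=f(t,z)$ be a truthful outcome. If $y=t$, the agent cannot gain, so by reflection assume $y>t$. At least $n-j+1$ reports are $\ge y$, and hers is not among them. Whatever she reports instead, the $j$-th smallest report therefore remains $\ge y$.

For the only-if direction, let $j$ be the least index with $w_j>0$, and suppose $w_j<1$. Let $z$ consist of $j-1$ zeros and $n-j$ ones, so that $f(s,z)=1-w_j+w_js$. An agent with peak $t=1-w_j$ pays $w_jt>0$ if she is truthful, and pays nothing if she reports $0$. ∎

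## 5 Not-Obviously-Manipulable OWAs

The proof of the main theorem needs only (1) and reflection.

**Theorem 2** ([7]). *An OWA is NOM if and only if it is an order statistic or $w_1=w_n=0$. Equivalently, it is NOM if and only if $w_1,w_n\in\{0,1\}$.*

The two conditions agree: all weights of an order statistic lie in $\{0,1\}$, and an OWA with $w_1=1$ or $w_n=1$ is an order statistic.

*Proof.* NOM-B always holds, because a truthful agent pays $0$ when everyone reports her peak. It remains to consider NOM-W.

*If.* Let $w_1,w_n\in\{0,1\}$. Fix a peak $t$, a report $s$ and a truthful outcome $y=f(t,z)$. We must find an outcome under $s$ that is at least as far from $t$ as $y$ is. Any outcome will do if $y=t$, so by reflection assume $y>t$. Then $w_1\ne1$, since the smallest report is at most $t$. Hence $w_1=0$, and (1) gives
$$f(s,\mathbf 1)=1\ge y>t.$$

*Only if.* Suppose the condition fails. By reflection, assume $0<w_1<1$. Take the peak $t=(1-w_1)/2>0$. By (1), reporting $0$ keeps the facility in $[0,2t]$, so it never costs more than $t$. Reporting the truth can cost more than $t$, because
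$$f(t,\mathbf 1)=2t+w_1t>2t.$$
Thus NOM-W fails. ∎

**Example.** Take five agents, one of whom has peak $0.4$. Under the mean, reporting $0$ confines the facility to $[0,0.8]$ and costs her at most $0.4$. The truth can put the facility at $0.88$ and cost her $0.48$. Under the Olympic average, with weights $(0,\frac13,\frac13,\frac13,0)$, the other four agents can force the outcome $1$ against any report. No lie then improves her worst case.

The next two results are by-products and play no part in the proof above.

The conclusion of [7] notes that its analysis depends on costs being distances. For Theorem 2, this assumption can be relaxed. Call a utility function $v:[0,1]\to\mathbb R$ *single-peaked* with peak $t$ if it is strictly increasing on $[0,t]$ and strictly decreasing on $[t,1]$. Agents still report only peaks. An OWA is NOM on a domain of such functions if, for each $v$ in the domain, the report $s=t$ maximizes both $\sup_z v(f(s,z))$ and $\inf_z v(f(s,z))$.

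**Corollary 3.** *On any domain of single-peaked utilities that contains $y\mapsto1-|y-t|$ for every $t\in[0,1]$, an OWA is NOM if and only if $w_1,w_n\in\{0,1\}$.*

*Proof.* The best-case argument and the if direction use only three facts about preferences: the peak $t$ is best, $1$ is no better than $y$ when $y>t$, and $0$ is no better than $y$ when $y<t$. Every single-peaked utility satisfies these. The only-if direction uses a distance-based utility, which lies in the domain. ∎

Return now to distance costs. Let $C(t,s)=\max_z|f(s,z)-t|$ be the worst-case cost of the report $s$ at the peak $t$.

**Proposition 4.** *For every OWA,*
$$\max_{t,s\in[0,1]}\big(C(t,t)-C(t,s)\big)=\tfrac12\max\{w_1(1-w_1),\ w_n(1-w_n)\}.$$

*Proof.* For any $w_1\in[0,1]$, the calculation in Theorem 2 with $t=(1-w_1)/2$ gives
$$C(t,t)-C(t,0)\ge w_1t=\tfrac12w_1(1-w_1).$$
Together with its reflection, this proves the lower bound.

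For the upper bound, fix $t$ and $s$. By reflection, assume that some worst truthful outcome is $\ge t$, and put $a=w_1$. Then (1) gives $C(t,t)\le(1-a)(1-t)$. Since $f(s,\mathbf 1)=1-a+as$ and $f(s,\mathbf 0)\le s$, the number $C(t,s)$ is at least both $1-a+as-t$ and $t-s$. It is therefore at least their convex combination
$$\Big(1-\frac a2\Big)(1-a+as-t)+\frac a2(t-s)=(1-a)(1-t)-\frac{a(1-a)}2(1-s).$$
Hence $C(t,t)-C(t,s)\le a(1-a)/2$. ∎

## 6 Proportionality-Based Fairness

Both fairness results follow from the reasoning behind (1), applied to a group. Write $W_k=w_1+\dots+w_k$, and let $S$ be a set of $k\ge1$ agents whose largest report is $q$. The $k$ smallest reports are at most $q$ and the rest are at most $1$, so $f(x)\le W_kq+1-W_k\le q+1-W_k$. Since $q-x_i\le r_S$ for $i\in S$,
$$f(x)-x_i\ \le\ 1-W_k+r_S\qquad\text{for all } i\in S. \tag{2}$$
Let $e^k$ be the profile with $k$ zeros and $n-k$ ones. Then $f(e^k)=1-W_k$.

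**Theorem 5** ([7]). *An OWA satisfies IFS if and only if $w_1,w_n\ge1/n$.*

*Proof.* For the if direction, (2) with $S=\{i\}$ gives $f(x)-x_i\le1-w_1$. By reflection, $x_i-f(x)\le1-w_n$. Both bounds are at most $1-1/n$.

For the only-if direction, the agent at $0$ in $e^1$ pays $1-w_1$, so IFS forces $w_1\ge1/n$. By reflection, $w_n\ge1/n$. ∎

**Theorem 6** ([7]). *An OWA satisfies PF if and only if all its weights equal $1/n$.*

*Proof.* For the if direction, $W_k=k/n$, so (2) is the required bound on $f(x)-x_i$. Reflection leaves these weights unchanged and gives the same bound on $x_i-f(x)$.

For the only-if direction, consider $e^k$ with $1\le k<n$. PF for the agents at $0$ gives $1-W_k\le1-k/n$, and PF for the agents at $1$ gives $W_k\le k/n$. Thus $W_k=k/n$, which also holds for $k=0$ and $k=n$. Taking successive differences gives $w_j=1/n$ for all $j$. ∎

## 7 Discussions and Concluding Remarks

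The compatibility statements in Table 1 now follow.

**Corollary 7** ([7]). *For $n\ge2$, no OWA satisfies both NOM and IFS. Every OWA satisfies NOM-B and unanimity.*

*Proof.* By Theorems 2 and 5, NOM and IFS together would give $w_1=w_n=1$, although the weights sum to $1$. NOM-B was shown in the proof of Theorem 2, and unanimity in Section 3.2. ∎

The other negative entries follow because SP implies NOM and PF implies IFS. The mean and the order statistics witness the positive entries.

Proposition 4 measures the size of this conflict. For $n\ge2$, IFS places $w_1$ and $w_n$ in $[1/n,1-1/n]$. Under every OWA satisfying IFS, some peak and misreport therefore lower the worst-case cost by at least $(n-1)/(2n^2)$. For the mean, this is exactly the largest improvement. By this measure, strengthening IFS to PF carries no further loss in incentives among OWAs.
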